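\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hmax}{H_{\max}}

\begin{document}
\title{Age of Incorrect Information under Generic Delay:\\ When Are Updates Worse than Silence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that never transmits still achieves a finite Age of Incorrect Information (AoII), because the source eventually returns to the value held by the receiver. This paper asks whether truthful but delayed updates can do worse than such silence. We consider a finite, irreducible, aperiodic Markov source, a non-preemptive channel with i.i.d.\ delays of arbitrary law, and a receiver that holds the last received update. First, silence has the stochastically largest AoII in every slot, for all policies, delay laws and initial states, if and only if each diagonal entry of each power of the transition matrix is a largest entry of that power. Second, for a reversible source with nonnegative eigenvalues, no policy has long-run AoII above $7/4$ times that of silence from the worst initial state. Third, let such a source start in equilibrium and let the sampling and delivery times be independent of it. Then, over any network, the expected AoII is at most an absolute constant times Kemeny's constant, which is the long-run AoII of silence. The same comparison holds for every $L^r$ norm. In contrast, every positive finite threshold can lose an unbounded factor to silence on two-state sources, and without reversibility the loss can be exponential in the number of states.
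\end{abstract}

\section{Introduction}
In remote monitoring, a receiver follows a changing source through updates that arrive late. The Age of Information (AoI)~\cite{KYG} measures the age of the update that the receiver holds. The Age of Incorrect Information (AoII)~\cite{MKAE} measures how long the receiver has been wrong. The two metrics react very differently when communication stops. AoI grows without bound, whereas AoII is reset whenever the source returns to the held value. Silence is therefore a real competitor under AoII. A late update may even do damage, by moving the estimate away from a state that the source was about to visit.

Chen and Ephremides~\cite{CE} calculate the AoII of threshold policies for a binary symmetric source with flip probability $p\le 1/2$ over a channel with generic delay. They show that silence achieves $1/(2p)$, and they find numerically that transmitting at zero AoII is harmful. This leads to our question. \emph{How harmful can truthful updates be? Does the AoII of silence bound the AoII of every policy, whatever the delay?} For a general source started in equilibrium, the value $1/(2p)$ becomes Kemeny's constant. The question thus asks whether a classical parameter of the source controls AoII with no assumption on the delay law.

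Later work has concentrated on evaluating or optimizing policies for a given channel. The threshold $1$ is shown to be optimal in the model of~\cite{CE} under a checkable condition in~\cite{CE2}. General Markov sources are treated with phase-type delay in~\cite{CUA}, with hybrid ARQ in~\cite{BETT}, and in pull-based systems in~\cite{ZAS,CUA2}. We know of no earlier comparison with silence that is uniform over delay laws for general sources.

The closest mathematical results concern a Markov chain and a moving target. The Pascal principle of Moreau, Oshanin, B\'enichou and Coppey~\cite{MOBC}, see also~\cite{DGRS}, says that a target among suitable symmetric lattice walks survives best by standing still. The meeting time lemma of Oliveira~\cite{O}, in the form given by Oliveira and Peres~\cite[Theorem 5]{OP}, bounds the time to hit a moving target by the largest mean hitting time. Sousi and Winkler~\cite{SW} show that, from a fixed start, a moving target can be harder to hit than every fixed one, even on a transitive graph. In all these results the path of the target is independent of the chain. Our target is the receiver's estimate. It is assembled from the chain's own past, possibly by a transmitter that watches the chain, and handling this dependence is the main task of the paper.

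We make four contributions, all for the receiver that holds the last received update. 1) We characterize the sources for which silence is stochastically the worst policy in every slot. 2) For reversible sources with nonnegative eigenvalues, we bound the long-run AoII of every policy by $7/4$ times that of silence from the worst state. 3) For the same sources in equilibrium, we bound the expected AoII of every system whose timing is independent of the source by a constant times Kemeny's constant. This quantity can be arbitrarily smaller than the largest hitting time. 4) We show by examples that these bounds fail when reversibility, nonnegativity of the eigenvalues, or (for the third result) independence of the timing is dropped.

Section~\ref{sec-system} describes the model. Section~\ref{sec-analysis} states the bounds and outlines their proofs, and Section~\ref{sec-examples} gives the examples. Full proofs are in the appendices.

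\section{System Overview}\label{sec-system}
\subsection{System Model}
The source $(X_k)_{k\ge0}$ is an irreducible aperiodic Markov chain on $N\ge2$ states, with transition matrix $P$ and stationary law $\pi$. The channel is that of~\cite{CE}, except that delays need not be bounded. If the channel is idle in slot $s$, the transmitter may start an update carrying $X_s$. The update is delivered in slot $s+T$, and the channel is available again in that slot. The delays $T\in\{1,2,\dots\}$ are i.i.d.\ and independent of the source. We also allow a timeout $t_{\max}\le\infty$. An update with $T>t_{\max}$ is dropped and frees the channel in slot $s+t_{\max}$. This covers both channel assumptions of~\cite{CE}.

The estimate $\hat X_k$ is the content of the last update delivered by slot $k$, or $X_0$ if there is none. The channel is initially idle. A \emph{policy} is any causal rule for starting updates, possibly using an independent random seed. It does not know the delay of an update when it starts it.

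Some of our results do not depend on this particular channel.

\begin{definition}[Blind system]
A blind system is one in which $\hat X_k=X_{g(k)}$, where $0\le g(k)\le k$ and the random function $g$ is independent of the source. A blind policy is a policy on the above channel whose decisions use only the time, the past delays and the seed.
\end{definition}

Blind systems include queues, multi-hop networks and AoI-driven schedulers whose operation ignores the content of the updates. Delays may be correlated, and updates may be lost or accepted out of order.

\subsection{Age of Incorrect Information}
Call slot $k$ a \emph{match} if $X_k=\hat X_k$. The AoII and its long-run mean are
\[
\Delta_k\triangleq k-\max\{h\le k: X_h=\hat X_h\},\qquad
\bar\Delta\triangleq\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\E\Delta_k .
\]
Thus $\Delta_k\le k$, and for $1\le u\le k$ we have $\Delta_k\ge u$ exactly when $[k-u+1,k]$ contains no match. Intervals of slots are sets of integers.

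The threshold policy $\tau$ starts an update whenever the channel is idle and $\Delta_k\ge\tau$. Its long-run mean is $\bar\Delta_\tau$. The policy $\tau=0$ is blind. So is \emph{silence}, $\tau=\infty$, whose AoII in slot $k$ we denote by $\Delta^\infty_k$.

\subsection{System Dynamics}
Let $\F_k$ be generated by $X_0,\dots,X_k$, the seed, and the delays of all updates started by slot $k$. The source is Markov with respect to $(\F_k)$. For $j\ge k$, the \emph{forecast} $\hat X_{j|k}$ is the estimate that the receiver would hold in slot $j$ if no update were started after slot $k$. It is $\F_k$-measurable, and
\begin{equation}\label{eq-forecast}
\hat X_{j|0}=X_0,\qquad \hat X_{j|k}\in\{\hat X_{j|k-1},\,X_k\}\quad(1\le k\le j),\qquad \hat X_{j|j}=\hat X_j .
\end{equation}
A blind system also satisfies \eqref{eq-forecast}. In that case, include $g$ in $\F_0$, and let $\hat X_{j|k}$ be $X_{g(j)}$ if $g(j)\le k$ and $X_0$ otherwise.

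Let $\sigma_y\triangleq\min\{k\ge0:X_k=y\}$, and define
\[
H(y)\triangleq\E_\pi\sigma_y,\qquad \Hmax\triangleq\max_yH(y),\qquad K\triangleq\sum_y\pi(y)H(y).
\]
The number $K$ is Kemeny's constant. We use two standard identities~\cite[Chapter 10]{LP}:
\begin{equation}\label{eq-standard}
H(y)=\sum_{k\ge0}\Big(\frac{P^k(y,y)}{\pi(y)}-1\Big),\qquad
\sum_y\pi(y)\,\E_x\sigma_y=K\quad\text{for every }x.
\end{equation}
Put $\nu_y(i)\triangleq\PP_y(X_1\ne y,\dots,X_i\ne y)$, with $\nu_y(0)=1$. Splitting according to the last visit gives, for any initial law,
\begin{equation}\label{eq-last}
\PP(X\text{ visits }y\text{ in }[a,b])=\sum_{j=a}^b\PP(X_j=y)\,\nu_y(b-j).
\end{equation}

\begin{definition}[Positive source]
The source is positive if it is reversible and all eigenvalues of $P$ are nonnegative.
\end{definition}

Lazy reversible chains are positive, and so are reversible continuous-time chains observed once per slot. The binary symmetric source is positive exactly when $p\le1/2$.

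For a positive source, let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$ be the eigenvalues, with eigenfunctions $\varphi_1=1,\varphi_2,\dots,\varphi_N$ orthonormal in $L^2(\pi)$. With $0^0=1$, define for integers $k\ge0$ and reals $t\ge0$
\begin{gather*}
q_k(x,y)\triangleq\frac{P^k(x,y)}{\pi(y)}=\sum_i\lambda_i^k\varphi_i(x)\varphi_i(y),\\
\rho_x(t)\triangleq\sum_i\lambda_i^t\varphi_i(x)^2,\qquad
R(t)\triangleq\sum_x\pi(x)\rho_x(t)=\sum_i\lambda_i^t .
\end{gather*}
The function $\rho_x$ is nonincreasing and at least $1$. In particular, $P^k(x,x)\ge\pi(x)$. By \eqref{eq-standard},
\begin{equation}\label{eq-spectral}
H(y)=\sum_{i\ge2}\frac{\varphi_i(y)^2}{1-\lambda_i},\qquad
K=\sum_{i\ge2}\frac1{1-\lambda_i}\ge\frac1{1-\lambda_2}\ge1 .
\end{equation}

\section{Comparison with Silence}\label{sec-analysis}
\subsection{The AoII of Silence}
Let $\Delta^\infty$ be an integer-valued random variable with
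\[
\PP(\Delta^\infty\ge u)=\sum_y\pi(y)\,\PP_\pi(\sigma_y\ge u),\qquad u\ge0.
\]

\begin{lemma}\label{lem-silence}
If $X_0=y$, then $\bar\Delta_\infty=H(y)$. If $X_0\sim\pi$, then $\Delta_k^\infty$ converges to $\Delta^\infty$ in law and in all moments, and $\bar\Delta_\infty=K$.
\end{lemma}
\begin{proof}
Given $X_0=y$, the event $\Delta_k^\infty\ge u$ says that the source avoids $y$ in $[k-u+1,k]$. Its probability tends to $\PP_\pi(\sigma_y\ge u)$. It is also at most $\max_x\PP_x(\sigma_y\ge u)$, which decays geometrically in $u$. Dominated convergence finishes the proof.
\end{proof}

For the binary symmetric source, $K=\Hmax=1/(2p)$, in agreement with~\cite[Theorem 2]{CE}.

\subsection{Sources for Which Updates Never Hurt}
\begin{theorem}\label{thm-char}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $P^k(x,y)\le P^k(z,z)$ for all $k\ge1$ and all states $x,y,z$.
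\item[(b)] For every initial state, delay law, timeout and policy,
\begin{equation}\label{eq-dom}
\PP(\Delta_k\ge u)\le\PP(\Delta^\infty_k\ge u)\qquad\text{for all }k\text{ and }u.
\end{equation}
\item[(c)] Inequality \eqref{eq-dom} holds for every initial state, every constant delay without timeout, and every policy that transmits at most once.
\end{enumerate}
Under (a), inequality \eqref{eq-dom} also holds for every blind system.
\end{theorem}
\begin{proof}
For sufficiency we use the renewal weights that underlie the Pascal principle~\cite{MOBC,DGRS}. To remove the dependence of the target on the source, we freeze the forecast at the first match and control the frozen forecast by a submartingale. Necessity follows by testing a single update. Appendix~\ref{pf-char} has the details.
\end{proof}

\begin{corollary}
Inequality \eqref{eq-dom} holds for every positive source whose transition matrix is invariant under a transitive group of permutations. In particular, in the model of~\cite{CE}, every policy satisfies $\PP(\Delta_k\ge u)\le\frac12(1-p)^{u-1}$ for $u\ge1$, and $\bar\Delta\le1/(2p)$.
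\end{corollary}
\begin{proof}
Here $\pi$ is uniform, so $P^k$ is symmetric and positive semidefinite with constant diagonal. This gives (a). In the binary case, $\PP(\Delta_k^\infty\ge u)=P^{k-u+1}(0,1)(1-p)^{u-1}$ for $1\le u\le k$, and $P^j(0,1)\le1/2$.
\end{proof}

\subsection{Arbitrary Policies}
Condition (a) forces $\pi$ to be uniform, so it fails for most sources. For positive sources, the damage is still limited.

\begin{theorem}\label{thm-adaptive}
For a positive source, and for every initial state, delay law, timeout and policy,
\[
\bar\Delta\le\tfrac74\,\Hmax .
\]
\end{theorem}
\begin{proof}
We build a bounded potential from the matches predicted by the forecast. After a correction term is subtracted, the expected effect of starting an update is a positive semidefinite quadratic form. The potential then gains at least one unit in expectation in every slot without a match, whatever the transmitter does. See Appendix~\ref{pf-adaptive}.
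\end{proof}

\subsection{Blind Systems}
One rare state can make $\Hmax$ arbitrarily larger than $K$. For blind systems we can replace $\Hmax$ by $K$. A match in slot $t$ means that the source makes a loop over $[g(t),t]$. The loops of different slots can overlap, and the next inequality bounds the correlation of two overlapping loops.

\begin{lemma}\label{lem-cross}
For a positive source and all integers $a,b,c\ge0$,
\[
J(a,b,c)\triangleq\sum_{x,y}\pi(x)\pi(y)\,\frac{q_a(x,y)\,q_b(x,y)\,q_c(x,y)}{\rho_x(a+b)\,\rho_y(b+c)}\le R(c/3).
\]
\end{lemma}
\begin{proof}
The tools are the Cauchy--Schwarz inequality and the log-convexity of $\rho_x$. See Appendix~\ref{pf-cross}.
\end{proof}

The bound involves neither $a$ nor $b$. This is why the delays disappear from the results below.

\begin{theorem}\label{thm-tail}
Let the source be positive with $X_0\sim\pi$. In every blind system, any fixed set of $u$ slots contains no match with probability at most $6K/(u+6K)$. In particular,
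\[
\PP(\Delta_k\ge u)\le\frac{6K}{u+6K}\qquad\text{for all }k\ge0,\ u\ge1.
\]
\end{theorem}
\begin{proof}
Apply the second moment method to a weighted count of matches, using Lemma~\ref{lem-cross}. See Appendix~\ref{pf-tail}.
\end{proof}

This tail bound is not summable in $u$, so a further argument is needed for the mean. Write $\|Z\|_r\triangleq(\E|Z|^r)^{1/r}$.

\begin{theorem}\label{thm-kemeny}
Let the source be positive with $X_0\sim\pi$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that every blind system satisfies
\[
\|\Delta_k\|_r\le C\,\|\Delta^\infty\|_r\qquad\text{for all }k\ge0\text{ and all real }r\ge1 .
\]
In particular, $\E\Delta_k\le CK$. One may take $C=18000$.
\item[(b)] Every blind policy, including $\tau=0$, satisfies $\E\Delta_k\le8K$ for every $k$, delay law and timeout.
\end{enumerate}
\end{theorem}
\begin{proof}
A long run of errors biases the estimate toward states that are hard to hit. In a blind system, however, each estimate has law $\pi$, which limits the bias. This yields a recursion for the probability that the run continues, and inequalities of Hardy type solve the recursion. In (a), recent samples are handled by Theorem~\ref{thm-tail} and old ones by the argument of~\cite{OP}. See Appendix~\ref{pf-kemeny}.
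\end{proof}

\begin{remark}
Silence is itself a blind policy, so Theorems~\ref{thm-adaptive} and~\ref{thm-kemeny} are tight up to their constants for every positive source. We have not optimized these constants.
\end{remark}

\section{Examples}\label{sec-examples}
Each example below drops one hypothesis. All of them use a constant delay $d$, no timeout, and $X_0\sim\pi$.

\begin{theorem}\label{thm-examples}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Timing that depends on the source.} Take two states with $P(0,1)=\alpha>0$, $P(1,0)=\beta>0$ and $\alpha+\beta\le1$. This source is positive, and for every $1\le\tau<\infty$,
\[
\liminf_{d\to\infty}\bar\Delta_\tau\ge\frac{H(1)}2=\frac{\beta}{2\alpha}\,K .
\]
\item[(b)] \emph{No reversibility.} Let the source on $\mathbb Z_N$, $N\ge3$, stay put or advance by one, each with probability $1/2$. Then $K=\Hmax=N-1$. For $0\le\tau\le N-2$ and $d=\lfloor(N-\tau)/2\rfloor$,
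\[
\bar\Delta_\tau\ge(2^d-1)/2 .
\]
\item[(c)] \emph{A negative eigenvalue.} For the binary symmetric source with $1/2<p<1$ and $d=1$, we have $K=\Hmax<1$ and $\bar\Delta_0=p/(1-p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (a), the estimate alternates and spends about half of the time in state $1$, however rare that state is. In (b), the estimate keeps following the source, which never gets a full lap ahead of it. See Appendix~\ref{pf-examples}.
\end{proof}

Part (a) contrasts with the finding of~\cite{CE} that transmitting at zero AoII is harmful for the symmetric source. By Theorem~\ref{thm-kemeny}(b), $\bar\Delta_0\le8\bar\Delta_\infty$ for every positive source in equilibrium. For each $1\le\tau<\infty$, letting $\alpha/\beta\to0$ in (a) shows that both $\bar\Delta_\tau/\bar\Delta_\infty$ and $\bar\Delta_\tau/\bar\Delta_0$ are unbounded. Hence $\tau=0$ is the only finite threshold that stays within a constant factor of silence over all positive sources in equilibrium and all delay laws.

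\section{Conclusion}
We compared delayed updating with silence for a receiver that holds the last received update. Silence is stochastically the worst policy in every slot exactly when the diagonal entries of each power of $P$ are maximal. For positive sources, every policy has long-run AoII at most $\frac74\Hmax$, and every blind system started in equilibrium has expected AoII $O(K)$. None of these bounds involves the delay law.

Two questions remain open. The first is the value of the best constants. In particular, we do not know whether $\bar\Delta_0\le K$ for every positive source and delay law. The second is to characterize the sources for which updates never increase the long-run mean, since the necessity in Theorem~\ref{thm-char} concerns the stronger slot-by-slot comparison.

\appendices
\section{Proof of Theorem \ref{thm-char}}\label{pf-char}
\emph{(a) implies (b).} We use only \eqref{eq-forecast}, so the argument also covers blind systems. By (a), the diagonal entries of $P^j$ have a common value $v_j$, which bounds every entry of $P^j$. This is also true for $j=0$. Applying \eqref{eq-last} with $X_0=y$ and $a=0$ gives
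\begin{equation}\label{eq-renewal}
\sum_{j=0}^bP^j(y,y)\,\nu_y(b-j)=1,\qquad b\ge0 .
\end{equation}
Through \eqref{eq-renewal}, each of the sequences $(P^j(y,y))_j$ and $(\nu_y(j))_j$ determines the other. Hence $\nu_y=\nu$ does not depend on $y$.

Fix $1\le a\le b$, let $\eta$ be the first match at or after slot $a$, and put
\[
V\triangleq\sum_{j=a}^b\nu(b-j)\,\one\{X_j=\hat X_{j|\eta\wedge j}\}.
\]
The terms with $j<\eta$ vanish, because $\hat X_{j|j}=\hat X_j$. So $V=0$ if $\eta>b$. On the event $\{\eta=s\}$ with $s\le b$,
\[
\E[V\mid\F_s]=\sum_{j=s}^b\nu(b-j)P^{j-s}(X_s,\hat X_{j|s})\le\sum_{j=s}^b\nu(b-j)v_{j-s}=1 .
\]
Therefore $\E V\le\PP(\eta\le b)$.

For a lower bound, fix $j$ and let $M_k\triangleq P^{j-k}(X_k,\hat X_{j|k})$ for $0\le k\le j$. By \eqref{eq-forecast} and (a), we have $M_k\ge P^{j-k}(X_k,\hat X_{j|k-1})$. The right side has conditional mean $M_{k-1}$ given $\F_{k-1}$. Thus $M$ is a submartingale with $M_0=v_j$. The strong Markov property and optional stopping give
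\[
\PP(X_j=\hat X_{j|\eta\wedge j})=\E M_{\eta\wedge j}\ge v_j .
\]
It follows that $\PP(\eta\le b)\ge\sum_{j=a}^bv_j\nu(b-j)$. By \eqref{eq-last}, this sum is the probability that silence has a match in $[a,b]$. Taking $[a,b]=[k-u+1,k]$ proves \eqref{eq-dom}.

\emph{(b) implies (c)} trivially.

\emph{(c) implies (a).} Fix $x\ne y$ and $s\ge1$ with $P^s(x,y)>0$. Start from $x$, use the constant delay $d$, and transmit only in slot $s$ and only if $X_s=y$. The system agrees with silence when $X_s\ne y$. So \eqref{eq-dom} at $k=s+d+u-1$, together with \eqref{eq-last}, gives
\begin{equation}\label{eq-test}
\sum_{i=0}^{u-1}P^{d+i}(y,y)\,\nu_y(u-1-i)\ge\sum_{i=0}^{u-1}P^{d+i}(y,x)\,\nu_x(u-1-i)
\end{equation}
for all $d,u\ge1$. The case $u=1$ reads $P^d(y,y)\ge P^d(y,x)$.

Letting $d\to\infty$ in \eqref{eq-test} gives $\pi(y)\sum_{i<u}\nu_y(i)\ge\pi(x)\sum_{i<u}\nu_x(i)$. Exchanging $x$ and $y$ shows that equality holds. The case $u=1$ gives $\pi(x)=\pi(y)$, and the other cases then give $\nu_x=\nu_y$. By \eqref{eq-renewal}, every $P^d$ has constant diagonal. This proves (a).

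\section{Proof of Theorem \ref{thm-adaptive}}\label{pf-adaptive}
If $\PP(T\le t_{\max})=0$, nothing is ever delivered and Lemma~\ref{lem-silence} applies. Otherwise, define the kernels
\[
G_i\triangleq q_i-1,\qquad Z_a\triangleq\sum_{i\ge a}G_i,\qquad
B_m\triangleq\E\big[Z_{\max\{T,m\}}\mid T\le t_{\max}\big].
\]
They are symmetric and positive semidefinite. Also $Z_0(y,y)=H(y)$, so the diagonal entries of $Z_a$ and $B_m$ lie in $[0,\Hmax]$. Finally,
\begin{equation}\label{eq-shift}
\sum_{x'}P(x,x')G_i(x',y)=G_{i+1}(x,y).
\end{equation}

Let $Y_k$ be the common value of $\hat X_{j|k}$ for all large $j$. For $m\ge0$ put
\[
\gamma_{k,m}\triangleq G_m(X_k,\hat X_{k+m|k}),\qquad
\Psi_k^m\triangleq\sum_{i\ge m}\gamma_{k,i}-\tfrac12B_m(Y_k,Y_k).
\]
Since $G_i$ decays geometrically, there are constants $c$ and $\lambda<1$ with $|\Psi_k^m|\le c\lambda^m$ for all $k$ and $m$.

\emph{Step 1: the drift.} We claim that
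\begin{equation}\label{eq-drift}
\E[\Psi^m_{k+1}\mid\F_k]\ge\Psi_k^m-\gamma_{k,m}.
\end{equation}
Let $\tilde\Psi$ be the value that $\Psi^m_{k+1}$ would take if no update were started in slot $k+1$, that is,
\[
\tilde\Psi=\sum_{i\ge m}G_i(X_{k+1},\hat X_{k+1+i|k})-\tfrac12B_m(Y_k,Y_k).
\]
By \eqref{eq-shift}, $\E[\tilde\Psi\mid\F_k]=\Psi^m_k-\gamma_{k,m}$.

Suppose that an update does start in slot $k+1$, and write $x=X_{k+1}$ and $y=Y_k$. The channel was available, so the old forecast equals $y$ in all slots from $k+1$ on. If $T>t_{\max}$, the forecast does not change. If $T\le t_{\max}$, it becomes $x$ from slot $k+1+T$ on, and
\[
\Psi^m_{k+1}-\tilde\Psi=Z_{\max\{T,m\}}(x,x)-Z_{\max\{T,m\}}(x,y)-\tfrac12B_m(x,x)+\tfrac12B_m(y,y).
\]
The new delay is independent of $\F_k$, of $X_{k+1}$ and of the decision. The conditional mean of $\Psi^m_{k+1}-\tilde\Psi$ is therefore
\[
\tfrac12\,\PP(T\le t_{\max})\big[B_m(x,x)-2B_m(x,y)+B_m(y,y)\big]\ge0 .
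\]
This proves \eqref{eq-drift}.

\emph{Step 2: the potential on average.} Summing \eqref{eq-drift} over $k<n$ gives $\sum_{k<n}\E\gamma_{k,m}\ge-2c\lambda^m$. Summing this over $m\ge0$ gives
\begin{equation}\label{eq-average}
\sum_{k<n}\E\Psi^0_k\ge-\frac{2c}{1-\lambda}-\frac n2\Hmax .
\end{equation}

\emph{Step 3: the potential at a match.} Let $X_k=\hat X_k=x$. At most one update is in flight. So there are $a\ge1$ and a state $y$, possibly equal to $x$, such that $\hat X_{k+i|k}$ is $x$ for $i<a$ and $y$ for $i\ge a$. Positive semidefiniteness gives $Z_a(x,y)\le Z_a(x,x)+\frac14Z_a(y,y)$. Hence
\[
\Psi_k^0\le H(x)-Z_a(x,x)+Z_a(x,y)\le\tfrac54\Hmax .
\]

\emph{Step 4: the time to a match.} Let $\eta_k$ be the first match at or after slot $k$. If slot $j$ is not a match, then $\gamma_{j,0}=-1$. By \eqref{eq-drift}, the process $\Psi^0_{j\wedge\eta_k}-(j\wedge\eta_k)$, $j\ge k$, is a submartingale. Since $\Psi^0$ is bounded, $\eta_k$ has finite mean, and Step 3 gives
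\[
\E[\eta_k-k]\le\tfrac54\Hmax-\E\Psi^0_k .
\]
The sum $\sum_{k<n}\Delta_k$ counts the nonempty match-free intervals in $[0,n-1]$ by their right endpoints. Counting them by their left endpoints shows that it is at most $\sum_{k<n}(\eta_k-k)$. With \eqref{eq-average}, we obtain
\[
\sum_{k<n}\E\Delta_k\le\tfrac74\,n\Hmax+\frac{2c}{1-\lambda}.
\]
Dividing by $n$ proves the theorem.

\section{Proof of Lemma \ref{lem-cross}}\label{pf-cross}
We need two inequalities for real $h,s,t\ge0$:
\begin{align}
q_k(x,y)^2&\le\rho_x(s)\rho_y(t)\qquad\text{if }s+t=2k,\label{eq-cs}\\
\rho_x(h+s)\rho_x(h+t)&\le\rho_x(h)\rho_x(h+s+t).\label{eq-cheb}
\end{align}
The first is the Cauchy--Schwarz inequality in the spectral sum. The second is Chebyshev's sum inequality for the nondecreasing functions $\lambda^s$ and $\lambda^t$, with weights $\lambda_i^h\varphi_i(x)^2$.

Write $q_k$ for $q_k(x,y)\ge0$, put $h=c/3$, and let $F(x,y)$ be the summand of $J(a,b,c)$. Define
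\[
\mu_1(x,y)\triangleq\frac{\pi(x)\pi(y)q_aq_b}{\rho_x(a+b)},\qquad
\mu_2(x,y)\triangleq\frac{\pi(x)\pi(y)q_bq_c}{\rho_y(b+c)} .
\]
Since $\sum_y\pi(y)q_aq_b=\rho_x(a+b)$, the $x$-marginal of $\mu_1$ is $\pi$. Likewise, the $y$-marginal of $\mu_2$ is $\pi$. We consider three cases and use $\rho\ge1$ throughout.

\emph{Case 1: $a\ge h$.} We have $F\le\mu_1q_c$ and $F\le\mu_2q_a$. By \eqref{eq-cs} and monotonicity, $q_aq_c\le\rho_x(h)\rho_y(h)$. Hence
\[
F\le\sqrt{\mu_1\rho_x(h)\cdot\mu_2\rho_y(h)}\le\tfrac12\big(\mu_1\rho_x(h)+\mu_2\rho_y(h)\big).
\]
The right side sums to $R(h)$.

\emph{Case 2: $b\le h$.} By \eqref{eq-cs},
\[
q_c\le\sqrt{\rho_x(c-b)\rho_y(c+b)}\le\rho_x(h)\rho_y(b+c).
\]
So $F\le\mu_1\rho_x(h)$, which sums to $R(h)$.

\emph{Case 3: $a<h<b$.} By \eqref{eq-cs},
\[
(q_bq_c)^2\le\rho_x(b)\rho_x(2h)\cdot\rho_y(b)\rho_y(4h).
\]
Now $2h\ge h+a$ and $4h=h+c$. Applying \eqref{eq-cheb} with $s=b-h$ gives
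\begin{align*}
\rho_x(b)\rho_x(2h)&\le\rho_x(b)\rho_x(h+a)\le\rho_x(h)\rho_x(a+b),\\
\rho_y(b)\rho_y(4h)&\le\rho_y(h)\rho_y(b+c).
\end{align*}
Consequently,
\[
F\le\pi(x)\pi(y)q_a\sqrt{\rho_x(h)\rho_y(h)}\le\pi(x)\pi(y)q_a\,\frac{\rho_x(h)+\rho_y(h)}2 .
\]
Both marginals of $\pi(x)\pi(y)q_a$ are $\pi$, so the right side sums to $R(h)$.

\section{Proof of Theorem \ref{thm-tail}}\label{pf-tail}
By conditioning, we may take $g$ to be deterministic. Put
\[
\xi_t\triangleq\frac{\one\{X_t=X_{g(t)}\}}{P^{t-g(t)}(X_t,X_t)},
\qquad\text{so that}\qquad \E[\xi_t\mid X_0,\dots,X_{g(t)}]=1 .
\]
Let $s\le t$ and $c=t-s$. We show that $\E\xi_s\xi_t\le R(c/3)$.
\begin{itemize}
\item If $g(t)\ge s$, then conditioning on $X_0,\dots,X_{g(t)}$ gives $\E\xi_s\xi_t=1$.
\item If $g(s)\le g(t)<s$, put $a=g(t)-g(s)$ and $b=s-g(t)$. Then
\[
\E\xi_s\xi_t=\sum_{x,y}\frac{\pi(x)P^a(x,y)P^b(y,x)P^c(x,y)}{P^{a+b}(x,x)P^{b+c}(y,y)}=J(a,b,c),
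\]
and Lemma~\ref{lem-cross} applies.
\item If $g(t)<g(s)$, put $a=g(s)-g(t)$ and $b=s-g(s)$. Then
\[
\E\xi_s\xi_t=\sum_{x,y}\frac{\pi(y)P^a(y,x)P^c(x,y)}{P^{a+b+c}(y,y)}
=\sum_y\pi(y)\frac{\rho_y(a+c)}{\rho_y(a+b+c)}\le R(c/3).
\]
\end{itemize}
Let $V$ be the sum of $\xi_t$ over the given $u$ slots. Then $\E V=u$. Using $1-\lambda\le3(1-\lambda^{1/3})$ and \eqref{eq-spectral}, we get
\[
\operatorname{Var}V\le2u\sum_{c\ge0}\big(R(c/3)-1\big)=2u\sum_{i\ge2}\frac1{1-\lambda_i^{1/3}}\le6uK .
\]
Therefore $\PP(V>0)\ge(\E V)^2/\E V^2\ge u/(u+6K)$, as required.

\section{Proof of Theorem \ref{thm-kemeny}}\label{pf-kemeny}
Put $w(y)\triangleq H(y)+K$. In this appendix, $Y$ denotes a random state with law $\pi$.

\subsection{Auxiliary Lemmas}
The next three lemmas adapt known arguments. Lemma~\ref{lem-moving} follows the proof of~\cite[Theorem 5]{OP}, with a state-dependent eigenvalue bound of Aldous--Brown type~\cite[Chapter 3]{AF}. Lemma~\ref{lem-mix} is an explicit form of the fact that the mixing time is $O(K)$~\cite[Chapter 4]{AF}. Lemma~\ref{lem-hardy} combines rearrangement with the inequalities of Knopp and Hardy~\cite{HLP}. We prove all three in the form needed here.

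\begin{lemma}\label{lem-moving}
For fixed slots $t_1<\dots<t_l$ and fixed states $y_1,\dots,y_l$,
\[
\PP_\pi(X_{t_i}\ne y_i\text{ for all }i)\le\exp\Big(-\sum_i\frac1{w(y_i)}\Big).
\]
\end{lemma}
\begin{proof}
Work in $L^2(\pi)$. Let $D_y$ be multiplication by $\one\{\cdot\ne y\}$, and let $A_y\triangleq P^{1/2}D_yP^{1/2}$. The probability equals
\[
\langle1,A_{y_1}P^{t_2-t_1-1}A_{y_2}\cdots P^{t_l-t_{l-1}-1}A_{y_l}1\rangle,
\]
which is at most $\prod_i\|A_{y_i}\|$. Moreover, $\|A_y\|=\|D_yPD_y\|$.

Let $f=\sum_ic_i\varphi_i$ vanish at $y$, and put $\mathcal E=\sum_i(1-\lambda_i)c_i^2$. Then $c_1=-\sum_{i\ge2}c_i\varphi_i(y)$. By the Cauchy--Schwarz inequality and \eqref{eq-spectral}, we have $c_1^2\le H(y)\mathcal E$ and $\sum_{i\ge2}c_i^2\le K\mathcal E$. Thus $\langle f,Pf\rangle=\|f\|^2-\mathcal E\le(1-1/w(y))\|f\|^2$. It follows that $\|A_y\|\le1-1/w(y)\le e^{-1/w(y)}$.
\end{proof}

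\begin{lemma}\label{lem-mix}
Let $L\triangleq\lfloor50K\rfloor$. Then $P^L(x,y)\ge\pi(y)/4$ for all $x,y$.
\end{lemma}
\begin{proof}
Choose a state $o$ with $H(o)\le K$. Average the inequality $\E_x\sigma_o\le\E_x\sigma_y+\E_y\sigma_o$ over $y\sim\pi$ and use \eqref{eq-standard}. This gives $\E_x\sigma_o\le2K$, so $\PP_x(\sigma_o>\lfloor16K\rfloor)\le1/8$. For $j\ge8K$, monotonicity of $\rho_o$ and \eqref{eq-standard} give
\[
4\|P^j(o,\cdot)-\pi\|_{\rm TV}^2\le\rho_o(2j)-1\le\frac{H(o)}{2j+1}\le\frac1{16}.
\]
Let $n=\lfloor16K\rfloor+\lceil8K\rceil\le25K$. By the strong Markov property, $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le1/4$ for every $x$. Hence
\[
q_{2n}(x,y)=\sum_z\pi(z)q_n(x,z)q_n(y,z)\ge\Big(\sum_z\min\{P^n(x,z),P^n(y,z)\}\Big)^2\ge\frac14 .
\]
This bound persists at all later times, and $2n\le L$.
\end{proof}

Let $w^*$ be the nonincreasing function on $(0,1)$ that has the same distribution as $w(Y)$. Define
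\[
\Lambda(v)\triangleq\int_0^v\frac{dz}{w^*(z)},\qquad
\Theta(v)\triangleq\int_v^1\frac{dz}{\Lambda(z)},\qquad 0\le v\le1 .
\]
Note that $\Lambda$ is increasing with $\Lambda(v)\le v/K$, and that $\Theta$ is decreasing with $\Theta(0)=\infty$ and $\Theta(1)=0$.

\begin{lemma}\label{lem-hardy}\leavevmode
\begin{enumerate}
\item[(i)] If $0\le S\le1$ is a random variable, possibly dependent on $Y$, then $\E[S/w(Y)]\ge\Lambda(\E S)$.
\item[(ii)] Let $\Delta\ge0$ be integer-valued, and let $c_1\ge0$ and $c_2>0$. If $\Theta(\PP(\Delta\ge u))\ge(u-c_1)/c_2$ for all integers $u\ge1$, then
\[
\|\Delta\|_r\le c_1+4c_2\,r\,\|H(Y)\|_r\qquad\text{for all }r\ge1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claim is clear if $v\triangleq\E S$ is $0$ or $1$. Otherwise, let $c=1/w^*(v)$ and take expectations in
\[
S/w(Y)\ge cS-\big(c-1/w(Y)\big)^+ .
\]
The right side has mean $cv-\int_0^v(c-1/w^*(z))\,dz=\Lambda(v)$.

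(ii) Let $U$ be uniform on $(0,1)$. On the event $U\le\PP(\Delta\ge u)$ we have $c_1+c_2\Theta(U)\ge u$. So $c_1+c_2\Theta(U)$ stochastically dominates $\Delta$, and it remains to bound $\|\Theta\|_r$.

Let $f(z)=z/\Lambda(z)$ on $(0,1)$, and let $f=0$ elsewhere. The Cauchy--Schwarz inequality gives $(z^2/2)^2\le\Lambda(z)\int_0^zs^2w^*(s)\,ds$, that is,
\[
f(z)\le4\int_0^1s^2w^*(sz)\,ds .
\]
The function $z\mapsto w^*(sz)$ has $L^r(0,1)$ norm at most $s^{-1/r}\|w^*\|_r\le s^{-1}\|w^*\|_r$. By Minkowski's inequality, $\|f\|_r\le2\|w^*\|_r$. Next, $\Theta(v)=\int_1^\infty f(sv)\,ds/s$, so
\[
\|\Theta\|_r\le\|f\|_r\int_1^\infty s^{-1-1/r}ds=r\|f\|_r .
\]
Finally, $\|w^*\|_r\le\|H(Y)\|_r+K\le2\|H(Y)\|_r$. Thus $\|\Theta\|_r\le4r\|H(Y)\|_r$.
\end{proof}

\subsection{Proof of Part (a)}
Condition on $g$. All bounds below are uniform in $g$. Fix $1\le u\le k$. Starting at the left end of the window $[k-u+1,k]$, mark off $\lfloor u/(3L)\rfloor$ consecutive epochs of $3L$ slots. Note that $L/2\ge24K$.

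Consider an epoch $[m,m+3L)$. Let $S$ be the indicator that the window has no match before slot $m$, and let $M=\E S$. Let $M'$ be the probability that the window has no match before slot $m+3L$. We claim that
\begin{equation}\label{eq-recursion}
M-M'\ge\tfrac15K\Lambda(M).
\end{equation}
Call a slot $t\in[m+2L,m+3L)$ \emph{fresh} if $g(t)\ge m+L$, and \emph{stale} otherwise.

Suppose that at least $L/2$ slots are fresh. Matches in fresh slots depend only on the source from slot $m+L$ on. Given $X_0,\dots,X_m$, the law of $X_{m+L}$ is at least $\pi/4$, by Lemma~\ref{lem-mix}. Apply Theorem~\ref{thm-tail} with time shifted by $m+L$. The conditional probability of a match in a fresh slot is at least
\[
\frac14\cdot\frac{24K}{24K+6K}=\frac15 .
\]
Hence $M-M'\ge M/5\ge K\Lambda(M)/5$.

Otherwise, there are $l\ge24K$ stale slots. Given $X_0,\dots,X_{m+L}$, their targets $X_{g(t)}$ are known, and the law of $X_{m+2L}$ is at least $\pi/4$. Put
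\[
\zeta\triangleq\frac1l\sum_{t\text{ stale}}\frac K{w(X_{g(t)})}\in(0,1].
\]
By Lemma~\ref{lem-moving} and concavity, the conditional probability of a match in a stale slot is at least
\[
\tfrac14(1-e^{-24\zeta})\ge\tfrac14(1-e^{-24})\zeta\ge\zeta/5 .
\]
Each $X_{g(t)}$ has law $\pi$, so Lemma~\ref{lem-hardy}(i) gives $M-M'\ge\E[S\zeta]/5\ge K\Lambda(M)/5$. This proves \eqref{eq-recursion}.

If $M>0$, then \eqref{eq-recursion} gives $\Theta(M')\ge\Theta(M)+(M-M')/\Lambda(M)\ge\Theta(M)+K/5$. Adding over the epochs yields
\[
\Theta(\PP(\Delta_k\ge u))\ge\frac K5\Big\lfloor\frac u{3L}\Big\rfloor\ge\frac{u-150K}{750}.
\]
This also holds when the probability is zero, in particular for $u>k$. By Lemma~\ref{lem-hardy}(ii),
\begin{equation}\label{eq-upper}
\|\Delta_k\|_r\le150K+3000\,r\|H(Y)\|_r\le3150\,r\|H(Y)\|_r .
\end{equation}

It remains to bound the moments of silence from below. The operator $A_y$ is self-adjoint with spectrum in $[0,1)$. So there is a random variable $\kappa_y\in[0,1)$ such that
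\[
\PP_\pi(\sigma_y\ge u)=\langle1,A_y^u1\rangle=\E\kappa_y^u .
\]
Let $\theta_y=\kappa_y/(1-\kappa_y)$. Summing over $u\ge1$ gives $\E\theta_y=H(y)$. Also, $\kappa_y^u\ge e^{-u/\theta_y}$ whenever $\theta_y>0$. Take $Y$, the variables $\theta_y$, and a unit exponential variable $W$ to be independent. Then $\Delta^\infty$ stochastically dominates $\lfloor\theta_YW\rfloor$.

We have $\|\Delta^\infty\|_r\ge K\ge1$ and $\E W^r\ge r^r\PP(W\ge r)=(r/e)^r$. With Jensen's inequality, these give
\[
2\|\Delta^\infty\|_r\ge\|\Delta^\infty+1\|_r\ge\|\theta_Y\|_r\|W\|_r\ge\frac re\,\|H(Y)\|_r .
\]
Together with \eqref{eq-upper}, this proves (a), since $6300e<18000$.

\subsection{Proof of Part (b)}
Condition on the seed and all delays. Let $s_j$ and $d_j$ be the start and delivery slots of the $j$th delivered update, with $s_0=d_0=0$. Put $d_j=\infty$ if there is no such update. The estimate is $X_{s_j}$ on $I_j\triangleq[d_j,d_{j+1})$. The channel carries one update at a time, so $s_j\ge d_{j-1}$. Thus $I_{j-2}$ ends before slot $s_j$.

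Fix $1\le u\le k$. The intervals $I_j$ cut the window $[k-u+1,k]$ into pieces. Keep either the pieces with even $j$ or those with odd $j$, so that the kept pieces have total length at least $u/2$.

Consider a kept piece of $I_j$, of length $t$. Let $S$ be the indicator that the earlier kept pieces contain no match. It is a function of $X_0,\dots,X_{s_j}$. Condition on these variables, and let $y=X_{s_j}$. By \eqref{eq-last} and $P^i(y,y)\ge\pi(y)$, the piece contains a match with probability at least
\[
\pi(y)\sum_{i<t}\nu_y(i)=\PP_\pi(\sigma_y<t)\ge1-e^{-t/w(y)},
\]
where the last step is Lemma~\ref{lem-moving}. The probability of no match in the kept pieces up to and including this one is therefore at most $M(t)$, where
\[
M(z)\triangleq\E\big[S\,e^{-z/w(X_{s_j})}\big],\qquad z\ge0 .
\]
Since $X_{s_j}\sim\pi$, Lemma~\ref{lem-hardy}(i) gives $\frac{d}{dz}M(z)\le-\Lambda(M(z))$. Hence $\Theta(M(t))\ge\Theta(\E S)+t$.

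Adding over the kept pieces gives $\Theta(\PP(\Delta_k\ge u))\ge u/2$. Lemma~\ref{lem-hardy}(ii) with $r=1$, $c_1=0$ and $c_2=2$ now gives $\E\Delta_k\le8K$.

\section{Proof of Theorem \ref{thm-examples}}\label{pf-examples}
\emph{Part (a).} Here $\lambda_2=1-\alpha-\beta\ge0$ and $K=1/(\alpha+\beta)$. Also $\pi(0)=\beta K$ and $H(1)=\pi(0)/\alpha$. Since $\tau\ge1$, every update starts at a mismatch. So the contents of the updates alternate.

An idle period ends at the latest when the source has spent $\tau$ consecutive slots in the state opposite to the estimate. Every entry of $P$ is at least $\min\{\alpha,\beta\}$. Given the past, each idle period is therefore stochastically dominated by a fixed random variable whose finite mean $c$ does not depend on $d$. By the strong law of large numbers, the updates carrying $0$ have lower long-run frequency at least $1/(2(d+c))$ almost surely.

Suppose that such an update starts in slot $s$. Then $X_s=0$, and the estimate is $1$ throughout $[s,s+d)$. For $0\le i<d$ and $1\le u\le i+1$,
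\[
\PP(\Delta_{s+i}\ge u\mid\F_s)=P^{i-u+1}(0,0)(1-\alpha)^{u-1}\ge\pi(0)(1-\alpha)^{u-1}.
\]
So $\E[\Delta_{s+i}\mid\F_s]\ge H(1)\big(1-(1-\alpha)^{i+1}\big)$, and the expected total AoII during this transmission is at least $H(1)(d-1/\alpha)$. For $d>1/\alpha$, Fatou's lemma applied to the number of such transmissions gives
\[
\bar\Delta_\tau\ge\frac{H(1)(d-1/\alpha)}{2(d+c)} .
\]
Letting $d\to\infty$ proves the claim.

\emph{Part (b).} Advancing $j$ positions takes $2j$ slots on average. Averaging over $0\le j<N$ gives $H(y)=N-1$ for every $y$.

Suppose that the estimate in slot $k$ was sampled in slot $s$, with $s=0$ for the initial estimate. We claim that the source makes fewer than $N$ moves between slots $s$ and $k$. If not, let $k'\le k$ be the slot in which the $N$th move is completed. Then $s\le k'-N$. In every slot of $[k'-N+1,k'-1]$, the number of moves since $s$ is between $1$ and $N-1$.

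The receiver holds this estimate at least from slot $j_0\triangleq k'-N+d$ to slot $k$, so $[j_0,k'-1]$ contains no match. Since $2d+\tau\le N$, we have $j_0+\tau\le k'-d$, and so $\Delta_{j_0+\tau}\ge\tau$. The next update therefore starts by slot $j_0+\tau$ and is delivered by slot $k'$. This contradicts the assumption that the old estimate is still held in slot $k$, and proves the claim.

For $k\ge d$ we have $s\le k-d$. By the claim, a match in slot $k$ requires the source to have stayed put in each of the last $d$ steps, which has probability $2^{-d}$. A union bound gives $\PP(\Delta_k\ge u)\ge1-u2^{-d}$ whenever $k-u+1\ge d$. Summing over $1\le u\le2^d$ gives $\E\Delta_k\ge(2^d-1)/2$ for all large $k$.

\emph{Part (c).} Here $K=\Hmax=1/(2p)<1$. Under $\tau=0$ and $d=1$, we have $\hat X_k=X_{k-1}$ for $k\ge1$. The slots $k\ge1$ are thus mismatches independently with probability $p$, and $\bar\Delta_0=\sum_{u\ge1}p^u=p/(1-p)$.

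\end{document}
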